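\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
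\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\br}{\bm{r}}\newcommand{\bu}{\bm{u}}

\title{An elementary proof of the joint limit theorem for extreme eigenvalues
and trace in a generalized spiked population model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Li, Han and Yao: in a generalized
spiked population model with dimension proportional to sample size, the leading
eigenvalues and the trace of the sample covariance matrix are asymptotically
Gaussian, and the trace is asymptotically independent of these eigenvalues. As in
the original, the data need only four moments, the non-spiked covariance block is
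general, and the spikes may lie anywhere above the phase transition. No theorem of
random matrix theory is used. The proof adds the observations one at a time, along
a path on which the trace of the resolvent is nearly a martingale.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bm X_1,\ldots,\bm X_n$ be i.i.d.\ centered random vectors in $\mathbb R^p$
with covariance matrix $\bSig_p$, and let $\lambda_1\ge\cdots\ge\lambda_p$ be the
eigenvalues of
\[
\bS_n=\frac1n\sum_{i=1}^n\bm X_i\bm X_i^{\T}.
\]
We are interested in the joint law of $\lambda_1,\ldots,\lambda_m$ and $\tr(\bS_n)$
when $p$ and $n$ grow at the same rate and $\bSig_p$ has a fixed number $m$ of
large eigenvalues, called spikes.

The spiked model goes back to \citet{J01}. Gaussian fluctuations of the leading
sample eigenvalues were found by \citet{P07} for normal data and by \citet{BY08}
under a fourth moment condition. \citet{BY12} then allowed
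\begin{equation}\label{eq:model}
\bSig_p=\begin{pmatrix}\bLam&\mathbf 0\\ \mathbf 0&\bV\end{pmatrix},
\end{equation}
where the fixed $m\times m$ block $\bLam$ carries the spikes and $\bV=\bV_{p'}$ is
a general block of order $p'=p-m$. For this model, \citet[Theorem 3.1]{LHY19}
obtained the joint limit of the leading eigenvalues and the trace. \citet{ZZPZ20}
later dropped the block structure and replaced the trace by other linear spectral
statistics.

The existing proofs rest on a good deal of random matrix theory. That of
\citet{LHY19} invokes the description of the limiting support by \citet{SC95}, the
local law of \citet{KY17}, the central limit theorem (CLT) for linear spectral
statistics of \citet{BS04}, and the CLT for sesquilinear forms of \citet{WSY14}.
The streamlined account of \citet{JY18}, which treats $\bV=\bI$ and leaves out the
trace, still takes the Mar\v{c}enko--Pastur and Bai--Yin theorems as inputs. Both
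arguments expand a resolvent at the random point $\lambda_k$.

The purpose of this paper is to prove the theorem of \citet{LHY19} with none of
these inputs. Three observations make this possible.

First, by the law of inertia, an event $\{\lambda_k\le x\}$ is decided by an
$m\times m$ matrix of quadratic forms in a resolvent at the \emph{nonrandom} point
$x$. This is how one proves the CLT for sample quantiles. It removes the need for
consistency of $\lambda_k$ and for convergence of processes.

Second, and this is the main point, all that is needed about that resolvent comes
from one interpolation. In the non-spiked block we replace the rank-one term of
each observation by $\theta\bV/n$, for an explicit scalar $\theta$, and then
restore the observations one at a time. The resolvent is known exactly at the start
of this path, and its trace changes by only $O_\PP(1)$ along it. Running along the
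path with a slightly larger step shows that the resolvent stays bounded. There is
no limiting spectral distribution to identify, no fixed point equation whose
stability must be checked, and no complex analysis.

Third, the same scalar CLT for a quadratic form handles both the eigenvalues and
the trace. We include its proof. Besides elementary linear algebra and
probability, we use only the inequalities of Doob, Burkholder and Gronwall and
L\'evy's continuity theorem.

Several ideas are borrowed. The reduction to an $m\times m$ matrix is that of
\citet{P07} and \citet{BY08}, and independence is obtained by conditioning as in
\citet{LHY19}. Lemma~\ref{lem:barrier} uses the barrier method of \citet{BSS12},
randomized by \citet{SV13}, together with the regularity shifts by which
\citet{CT18} reached the sharp spectral edge for $\bV=\bI$. Shifts triggered by a
Frobenius norm also appear in \citet{WL26}. Our interpolation is a discrete
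relative of the method of characteristics; see \citet{vSW19} for a martingale
version for Wigner matrices.

Matrices are set in bold capitals, $[\bA]_{ij}$ is an entry of $\bA$, and
$\|\bA\|$ and $\|\bA\|_F$ are its operator and Frobenius norms. For symmetric
matrices, $\lambda_k(\bA)$ is the $k$-th largest eigenvalue and $\succeq$, $\succ$
refer to the positive semidefinite order. The letter $C$ denotes constants that do
not depend on $n$, and ``w.h.p.''\ means with probability tending to one.

Section~\ref{sec:prem} sets out the model and the facts on quadratic forms.
Section~\ref{sec:main} states the results, Section~\ref{sec:app} records the
consequence for ratio statistics, and Section~\ref{sec:proofs} contains all proofs.

\section{Generalized spiked population model and preliminaries}\label{sec:prem}

We work in model \eqref{eq:model} under the following assumptions.
\begin{itemize}
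\item[(i)] The number $m$ is fixed and $p/n\to y\in(0,\infty)$.
\item[(ii)] The nonrandom matrices $\bV\succeq0$ satisfy
$\bar v:=\sup_p\|\bV\|<\infty$, and their empirical spectral distributions
converge weakly to a law $H$.
\item[(iii)] $\bm X_i=\bSig_p^{1/2}\bm Y_i$, where the entries of
$\bY=(\bm Y_1,\ldots,\bm Y_n)$ are independent copies of a real variable $Y$ with
$\E Y=0$, $\E Y^2=1$ and $\nu_4:=\E Y^4<\infty$. We put $\beta=\nu_4-3$.
\item[(iv)] $\bLam=\sum_{k=1}^m\alpha_k\bu_k\bu_k^\T$ with orthonormal
$\bu_k=(u_{1k},\ldots,u_{mk})^\T$, where $\alpha_1>\cdots>\alpha_m>\bar v$ and
$\psi'(\alpha_k)>0$ for every $k$.
\end{itemize}
Here, for $a>\bar v$, the function $\psi$ and its finite-sample version $\psi_n$ are
\[
\psi(a)=a+ya\int\frac{t\,dH(t)}{a-t},\qquad
\psi_n(a)=a\,\theta_n(a),\qquad
\theta_n(a)=1+\frac1n\tr\big(\bV(a\bI-\bV)^{-1}\big).
\]
By (i) and (ii), $\psi_n\to\psi$ and $\psi_n'\to\psi'$ locally uniformly on
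$(\bar v,\infty)$. The function $\theta_n$ is nonincreasing. As $\psi'$ is
nondecreasing, the numbers $\psi_k:=\psi(\alpha_k)$ are distinct.

These are the assumptions of \citet{LHY19}, except that we do not need the
eigenvalues of $\bV$ to approach the support of $H$. As in their statement, we
write $\gamma_j=\int t^j\,dH(t)$ and take it that the limit
$\gamma_{d,2}=\lim\frac1{p'}\sum_i[\bV]_{ii}^2$ exists.

Let $\bm\xi\in\mathbb R^N$ consist of independent copies of $Y$. For a nonrandom
real symmetric matrix $\bA$ put $q(\bA)=\bm\xi^\T\bA\bm\xi-\tr(\bA)$. Then
$\E q(\bA)=0$, and expanding the square gives
\begin{equation}\label{eq:var}
\sigma^2(\bA):=\E q(\bA)^2=2\tr(\bA^2)+\beta\sum_j[\bA]_{jj}^2\le C\|\bA\|_F^2.
\end{equation}

\begin{lemma}\label{lem:quad}
\textup{(a)} As $s\to\infty$, $\PP(|q(\bA)|>s)=o(s^{-2})$ uniformly over all $N$
and all $\bA$ with $\|\bA\|_F\le1$.

\textup{(b)} Fix $K>0$. As $N\to\infty$,
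$\E e^{\ii q(\bA)}-e^{-\sigma^2(\bA)/2}\to0$ uniformly over all $\bA$ with
$\|\bA\|\le K/\sqrt N$.
\end{lemma}

Both facts are of a known type. See \citet[Proposition 1.4]{CT18} for (a) in the
case of projections, and \citet{W64} and \citet{GT99} for CLTs such as (b).
Section~\ref{sec:quad} proves them.

We also recall the Sherman--Morrison formula. If $\bF\succ0$, then
$\bP=\bF^{-1}-\br\br^\T$ is positive definite exactly when $\br^\T\bF\br<1$, and in
that case
\begin{equation}\label{eq:SM}
\bP^{-1}=\bF+b\,\bF\br\br^\T\bF,\qquad
b=\frac1{1-\br^\T\bF\br}=1+\br^\T\bP^{-1}\br.
\end{equation}

\section{Main results}\label{sec:main}

Set
\[
\kappa_k=\frac{\alpha_k\psi'(\alpha_k)}{\psi_k},\qquad
d_{kk}=\frac1{\psi'(\alpha_k)},\qquad
d_{kl}=\frac{\alpha_k-\alpha_l}{\psi_k-\psi_l}\quad(k\ne l).
\]

\begin{theorem}[\citealp{LHY19}]\label{thm:main}
Under Assumptions (i)--(iv),
\[
\left(\sqrt n\Big(\frac{\lambda_1}{\psi_n(\alpha_1)}-1\Big),\ldots,
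\sqrt n\Big(\frac{\lambda_m}{\psi_n(\alpha_m)}-1\Big),\
\tr(\bS_n)-\tr(\bSig_p)\right)\xrightarrow{d}(M_1,\ldots,M_m,M_0),
\]
where $M_0\sim\mathcal N(0,2y\gamma_2+y\beta\gamma_{d,2})$ is independent of
$(M_1,\ldots,M_m)$, and $M_k=\bu_k^\T\bG_k\bu_k$ for $1\le k\le m$. The symmetric
$m\times m$ matrices $\bG_1,\ldots,\bG_m$ are centered and jointly Gaussian, with
\begin{equation}\label{eq:G}
\cov\big([\bG_k]_{ij},[\bG_l]_{ij}\big)=
\begin{cases}
\kappa_k\kappa_l\,(2d_{kl}+\beta),&i=j,\\
\kappa_k\kappa_l\,d_{kl},&i<j,
\end{cases}
\end{equation}
for all $k,l$. Entries at different positions on or above the diagonal are
uncorrelated.
\end{theorem}

Because the $\bu_k$ are orthonormal, \eqref{eq:G} gives
\begin{equation}\label{eq:covM}
\cov(M_k,M_l)=\kappa_k\kappa_l\Big(\frac{2\cdot\bm 1(k=l)}{\psi'(\alpha_k)}
+\beta\sum_{i=1}^mu_{ik}^2u_{il}^2\Big).
\end{equation}

\begin{remark}
The statement makes two corrections to the 2019 preprint of \citet{LHY19}.

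The preprint centers $\lambda_k$ at the limit $\psi_k$. By
Theorem~\ref{thm:main}, that form holds if and only if
$\sqrt n(\psi_n(\alpha_k)-\psi_k)\to0$ for all $k$, so we recover it whenever it
is true. The condition can fail: for $\bV=\bI$ one has
$\psi_n(\alpha_k)-\psi_k=(p'/n-y)\alpha_k/(\alpha_k-1)$. The need for a
finite-sample centering was noted by \citet{JY18} and \citet{ZZPZ20}.

The preprint also gives the off-diagonal variance of $\bG_k$ as
$\alpha_k\psi'(\alpha_k)/\psi_k$. This is a misprint for
$\kappa_k^2d_{kk}=\alpha_k^2\psi'(\alpha_k)/\psi_k^2$, the value derived in its
proof. All other variances and covariances agree with \eqref{eq:G}.
\end{remark}

Let $\bY_1$ consist of the first $m$ rows of $\bY$, and $\bY_2$ of the other $p'$
rows. The nonzero eigenvalues of $\bS_n$ are those of the $n\times n$ matrix
\begin{equation}\label{eq:comp}
\underline{\bS}_n=\bW+\frac1n\bY_1^\T\bLam\bY_1,\qquad
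\bW:=\frac1n\bY_2^\T\bV\bY_2.
\end{equation}
The next result is everything we need about $\bW$.

\begin{proposition}\label{prop:bulk}
Assume (i)--(iii). Let $\alpha>\bar v$ satisfy $\psi'(\alpha)>0$, let
$a_n\to\alpha$ be nonrandom, and put $x_n=\psi_n(a_n)$. There is $c>0$ such that
$\|\bW\|\le x_n-c$ w.h.p. Define $\bQ=(x_n\bI-\bW)^{-1}$ on this event and
$\bQ=\mathbf 0$ off it. Then
\begin{gather}
\frac1n\tr(\bQ)=\frac1{a_n}+O_\PP\Big(\frac1n\Big),\label{eq:trQ}\\
\frac1n\sum_{j=1}^n\Big([\bQ]_{jj}-\frac1\alpha\Big)^2\xrightarrow{\PP}0,\qquad
\frac1n\tr(\bQ^2)\xrightarrow{\PP}\frac1{\alpha^2\psi'(\alpha)}.\label{eq:Q2}
\end{gather}
\end{proposition}

Estimates of this kind are usually drawn from \citet{BS98,BS04} or from local
laws. \citet{SD26} obtain the rate in \eqref{eq:trQ} under four moments for
spectral parameters outside $[0,\infty)$. Our contribution is the direct proof in
Section~\ref{sec:bulk}.

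\section{Application}\label{sec:app}

The tests for signals in \citet{LHY19} compare a leading eigenvalue with an
average of eigenvalues. Suppose $\gamma_1>0$. By Theorem~\ref{thm:main},
$p^{-1}\tr(\bS_n)=p^{-1}\tr(\bSig_p)+O_\PP(1/n)$, and therefore
\[
\sqrt n\left(\frac{\lambda_k}{p^{-1}\tr(\bS_n)}
-\frac{\psi_n(\alpha_k)}{p^{-1}\tr(\bSig_p)}\right)
\xrightarrow{d}\frac{\psi_k}{\gamma_1}M_k,
\]
jointly in $k$. For Gaussian data with $\bV=\sigma^2\bI$, the limiting variance is
$2\alpha_k^2\psi'(\alpha_k)/\sigma^4$ by \eqref{eq:covM}. The finite-sample
corrections of \citet{LHY19} are separate results and are not considered here.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Fix nonzero real numbers $t_0,t_1,\ldots,t_m$, and put
\[
x_{n,k}=\psi_n(\alpha_k)\Big(1+\frac{t_k}{\sqrt n}\Big)\quad(1\le k\le m),\qquad
T_n=\tr(\bS_n)-\tr(\bSig_p).
\]
Such points $(t_0,\ldots,t_m)$ are dense, so it suffices to show that
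\begin{equation}\label{eq:goal}
\PP(\lambda_k\le x_{n,k}\text{ for }1\le k\le m,\ T_n\le t_0)\to
\PP(M_k\le t_k\text{ for }0\le k\le m).
\end{equation}
Since $\psi_n'\to\psi'>0$ uniformly near $\alpha_k$, for large $n$ we can write
$x_{n,k}=\psi_n(a_{n,k})$, where
\begin{equation}\label{eq:ank}
\frac{\alpha_k}{a_{n,k}}=1-\frac{t_k+o(1)}{\kappa_k\sqrt n}.
\end{equation}
Let $\bQ_k$ be the matrix of Proposition~\ref{prop:bulk} for the sequence
$a_{n,k}$. It is a function of $\bY_2$, and $\|\bQ_k\|\le C$. Define
\[
\bR_k=\frac{\alpha_k\kappa_k}{\sqrt n}
\big(\bY_1\bQ_k\bY_1^\T-\tr(\bQ_k)\bI_m\big).
\]

\medskip\noindent\textsc{Step 1: Conditional limit of $(\bR_1,\ldots,\bR_m)$.}
Take symmetric $m\times m$ matrices $\bC_1,\ldots,\bC_m$, and stack the rows of
$\bY_1$ into $\bm\xi\in\mathbb R^{mn}$. Then
\[
\sum_k\tr(\bC_k\bR_k)=q(\bA),\qquad
\bA=\frac1{\sqrt n}\sum_k\alpha_k\kappa_k\,\bC_k\otimes\bQ_k,\qquad
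\|\bA\|\le\frac C{\sqrt n}.
\]
For all $k,l$ we have
\[
\frac1n\sum_j[\bQ_k]_{jj}[\bQ_l]_{jj}\xrightarrow{\PP}\frac1{\alpha_k\alpha_l},
\qquad
\frac1n\tr(\bQ_k\bQ_l)\xrightarrow{\PP}\frac{d_{kl}}{\alpha_k\alpha_l}.
\]
The first limit, and the second for $k=l$, follow from \eqref{eq:Q2}. For $k\ne l$,
use \eqref{eq:trQ} and the identity $\bQ_k-\bQ_l=(x_{n,l}-x_{n,k})\bQ_k\bQ_l$,
valid w.h.p. Hence \eqref{eq:var} gives
\[
\sigma^2(\bA)\xrightarrow{\PP}\sigma_*^2:=\sum_{k,l}\kappa_k\kappa_l
\Big(2d_{kl}\tr(\bC_k\bC_l)+\beta\sum_i[\bC_k]_{ii}[\bC_l]_{ii}\Big).
\]
This is the variance that \eqref{eq:G} assigns to $\sum_k\tr(\bC_k\bG_k)$. It is a
limit of variances and so nonnegative, which shows that the $\bG_k$ exist. As
$\bY_1$ is independent of $\bY_2$, Lemma~\ref{lem:quad}(b) yields
\begin{equation}\label{eq:cond}
\E\big(e^{\ii q(\bA)}\mid\bY_2\big)\xrightarrow{\PP}e^{-\sigma_*^2/2}.
\end{equation}

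\medskip\noindent\textsc{Step 2: The trace and asymptotic independence.}
By \eqref{eq:comp} and the law of large numbers, $T_n=T_n'+o_\PP(1)$ with
$T_n'=\tr(\bW)-\tr(\bV)$. Stacking the columns of $\bY_2$ into a vector of length
$np'$ shows that $T_n'=q(n^{-1}\bI_n\otimes\bV)$. The norm of this matrix is at
most $C/\sqrt{np'}$, and $\var(T_n')\to2y\gamma_2+y\beta\gamma_{d,2}$ by
\eqref{eq:var}. So $T_n'\xrightarrow{d}M_0$ by Lemma~\ref{lem:quad}(b). Since
$T_n'$ is a function of $\bY_2$, \eqref{eq:cond} and bounded convergence give, for
real $s$,
\[
\E e^{\ii q(\bA)+\ii sT_n'}\to e^{-\sigma_*^2/2}\,\E e^{\ii sM_0}.
\]
By L\'evy's theorem,
\begin{equation}\label{eq:joint}
(\bR_1,\ldots,\bR_m,T_n)\xrightarrow{d}(\bG_1,\ldots,\bG_m,M_0),
\end{equation}
with $M_0$ independent of $(\bG_1,\ldots,\bG_m)$.

\medskip\noindent\textsc{Step 3: The eigenvalues.}
Put $\bZ_k=n^{-1/2}\bLam^{1/2}\bY_1\bQ_k^{1/2}$ and $\bK_k=\bZ_k\bZ_k^\T$.
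W.h.p.\ $\bQ_k=(x_{n,k}\bI-\bW)^{-1}\succ0$, and then \eqref{eq:comp} gives
\[
\bQ_k^{1/2}(\underline{\bS}_n-x_{n,k}\bI)\bQ_k^{1/2}=\bZ_k^\T\bZ_k-\bI.
\]
By Sylvester's law of inertia, $\bS_n$ has as many eigenvalues above $x_{n,k}$ as
$\bK_k$ has above $1$. Thus, w.h.p.,
\begin{equation}\label{eq:switch}
\lambda_k\le x_{n,k}\iff\lambda_k(\bK_k)\le1.
\end{equation}
By \eqref{eq:trQ},
\[
\bK_k=\frac{\bLam}{a_{n,k}}
+\frac{\bLam^{1/2}\bR_k\bLam^{1/2}}{\alpha_k\kappa_k\sqrt n}
+O_\PP\Big(\frac1n\Big).
\]
This is an $O_\PP(n^{-1/2})$ perturbation of the fixed matrix $\bLam/\alpha_k$,
whose $k$-th eigenvalue is simple with eigenvector $\bu_k$. Therefore
$\lambda_k(\bK_k)=\bu_k^\T\bK_k\bu_k+O_\PP(1/n)$, and \eqref{eq:ank} gives
\[
\kappa_k\sqrt n\,\big(\lambda_k(\bK_k)-1\big)=\bu_k^\T\bR_k\bu_k-t_k+o_\PP(1).
\]
Together with \eqref{eq:joint} and \eqref{eq:switch} this proves \eqref{eq:goal},
since a centered Gaussian variable has no atom at $t_k\ne0$. \qed

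\subsection{Proof of Proposition \ref{prop:bulk}}\label{sec:bulk}

Let $\bm Y_{2i}$ be the $i$-th column of $\bY_2$ and let
$\br_i=n^{-1/2}\bV^{1/2}\bm Y_{2i}$, so that $[\bW]_{ij}=\br_i^\T\br_j$. Write
$q_i$ for the form $q$ with $\bm\xi=\bm Y_{2i}$, and $\mathcal F_i$ for the
$\sigma$-field of the first $i$ columns. For $a>\bar v$ and $\theta=\theta_n(a)$,
define the path
\[
\bP_i(a)=\psi_n(a)\bI-\sum_{j\le i}\br_j\br_j^\T-\frac{n-i}{n}\,\theta\bV,
\qquad 0\le i\le n.
\]
It starts from $\bP_0(a)=\theta(a\bI-\bV)\succ0$. With
$g(\bL):=n^{-1}\tr(\bV\bL^{-1})$, the definition of $\theta$ says that
\begin{equation}\label{eq:start}
g(\bP_0(a))=1-\frac1\theta.
\end{equation}
This identity drives the proof. While $g$ stays near $1-1/\theta$, the factor $b$
in \eqref{eq:SM} stays near $\theta$. Subtracting $\br_i\br_i^\T$ then has, on
average, the opposite effect on the inverse to adding $\theta\bV/n$.

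We first show that the path stays almost positive definite.

\begin{lemma}\label{lem:barrier}
Fix $a>\bar v$ and $\veps>0$. W.h.p., $\bP_i(a)+2\veps\bV\succ0$ for all
$0\le i\le n$.
\end{lemma}

\begin{proof}
Put $\tau=\theta+\veps$. As $1\le\theta\le C$, there is a constant $\delta>0$ with
$2\delta\le1/\theta-1/\tau$ for all $n$. We follow the modified path
\[
\bL_0=\bP_0(a),\qquad
\bL_i=\bL_{i-1}+\Big(\frac\tau n+\eta_i\Big)\bV-\br_i\br_i^\T,
\]
whose extra shifts $\eta_i\ge0$ are chosen as follows. If $\bL_{i-1}\succ0$, set
\[
\bB(s)=\bV^{1/2}(\bL_{i-1}+s\bV)^{-1}\bV^{1/2}=\bB(0)\big(\bI+s\bB(0)\big)^{-1},
\qquad s\ge0.
\]
Let $\eta_i$ be the least $\eta\ge0$ with $\|\bB(\tau/n+\eta)\|_F^2\le n/\veps$,
and put $\bB_i=\bB(\tau/n+\eta_i)$. Then either $\eta_i=0$ or
$\tr(\bB_i^2)=n/\veps$. Since $\bB(0)-\bB(s)\succeq s\bB(s)^2$, it follows that
\begin{equation}\label{eq:drop}
\frac1n\tr(\bB_i)+\frac{\tau}{n^2}\tr(\bB_i^2)+\frac{\eta_i}\veps\le g(\bL_{i-1}).
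\end{equation}
If $\bL_{i-1}$ is not positive definite, put $\eta_i=0$ and $\bB_i=\mathbf 0$.

In both cases $\bB_i$ is $\mathcal F_{i-1}$-measurable and
$\|\bB_i^2\|_F\le\|\bB_i\|_F^2\le n/\veps$. Lemma~\ref{lem:quad}(a), applied
conditionally, gives $\PP(|q_i(\bB_i)|>\delta n)=o(1/n)$ uniformly in $i$. By
\eqref{eq:var}, the martingale $\mu_i=\tau n^{-2}\sum_{j\le i}q_j(\bB_j^2)$ has
$\E\mu_n^2=O(1/n)$. A union bound and Doob's inequality show that, w.h.p.,
\[
|q_i(\bB_i)|\le\delta n\quad\text{and}\quad|\mu_i|\le\delta
\qquad\text{for all }i\le n.
\]
On this event we prove by induction that
\begin{equation}\label{eq:ind}
\bL_i\succ0,\qquad
g(\bL_i)+\frac1\veps\sum_{j\le i}\eta_j\le1-\frac1\theta+\mu_i.
\end{equation}
For $i=0$ this is \eqref{eq:start}. If it holds for $i-1$, then by \eqref{eq:drop}
\[
\frac1n\bm Y_{2i}^\T\bB_i\bm Y_{2i}\le g(\bL_{i-1})+\delta
\le1-\frac1\theta+2\delta\le1-\frac1\tau.
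\]
So \eqref{eq:SM} applies to $\bF=(\bL_i+\br_i\br_i^\T)^{-1}$ and $\br=\br_i$, with
$b\le\tau$. It gives $\bL_i\succ0$ and, using \eqref{eq:drop} again,
\[
g(\bL_i)\le\frac1n\tr(\bB_i)+\frac\tau{n^2}\bm Y_{2i}^\T\bB_i^2\bm Y_{2i}
\le g(\bL_{i-1})-\frac{\eta_i}\veps+\mu_i-\mu_{i-1}.
\]
This proves \eqref{eq:ind}. As $g(\bL_n)\ge0$ and $\mu_n\le\delta<1/\theta$, we get
$\sum_{j\le n}\eta_j\le\veps$. Hence
\[
0\prec\bL_i=\bP_i(a)+\Big(\frac{i\veps}n+\sum_{j\le i}\eta_j\Big)\bV
\preceq\bP_i(a)+2\veps\bV.\qedhere
\]
\end{proof}

We now prove the proposition. Write $\bP_i=\bP_i(a_n)$ and $\theta=\theta_n(a_n)$.

\medskip\noindent\textsc{Step 1: The inverses are bounded along the path.}
Since $\psi'(\alpha)>0$, there is $a'\in(\bar v,\alpha)$ with
$3c:=\psi(\alpha)-\psi(a')>0$. For large $n$ we have $x_n-\psi_n(a')\ge2c$ and
$\theta\le\theta_n(a')$, so that $\bP_i\succeq\bP_i(a')+2c\bI$ for every $i$. Apply
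Lemma~\ref{lem:barrier} at $a'$ with $2\veps\bar v\le c$. It shows that the event
\[
\Omega_n=\{\bP_i\succeq c\bI\text{ for all }0\le i\le n\}
\]
holds w.h.p. On $\Omega_n$, the case $i=n$ gives
$\|\bW\|=\|\sum_j\br_j\br_j^\T\|\le x_n-c$.

\medskip\noindent\textsc{Step 2: Their traces are nearly constant.}
For $\bT\in\{\bV,\bI\}$ put
\[
D_i(\bT)=\frac1n\tr\big(\bT(\bP_i^{-1}-\bP_0^{-1})\big).
\]
Let $\bF_i=(\bP_{i-1}+\theta\bV/n)^{-1}$ if $\bP_{i-1}\succeq c\bI$, and
$\bF_i=\mathbf 0$ otherwise. This matrix is $\mathcal F_{i-1}$-measurable and
$\|\bF_i\|\le1/c$. Define
\[
e_i=\br_i^\T\bF_i\br_i-\frac1n\tr(\bV\bF_i),\qquad
h_i=\frac1n\tr(\bV\bF_i\bT\bF_i),\qquad
f_i=\br_i^\T\bF_i\bT\bF_i\br_i-h_i.
\]
Then $h_i$ is bounded and $\mathcal F_{i-1}$-measurable, while $e_i$ and $f_i$ are
martingale differences with $\E(e_i^2+f_i^2)\le C/n$ by \eqref{eq:var}.

Work on $\Omega_n$; the constants in the $O(\cdot)$ terms below are nonrandom and
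do not depend on $i$. By \eqref{eq:SM} and the resolvent identity,
\[
\bP_i^{-1}=\bF_i+b_i\bF_i\br_i\br_i^\T\bF_i,\qquad
\bP_{i-1}^{-1}=\bF_i+\frac\theta n\bF_i\bV\bF_i+O(n^{-2}),
\]
with the error measured in operator norm. Here
$b_i=(1-\br_i^\T\bF_i\br_i)^{-1}=1+\br_i^\T\bP_i^{-1}\br_i$ lies in $[1,C]$, because
$\|\br_i\|^2\le\|\bW\|\le x_n$. Subtracting and taking traces,
\[
n\big(D_i(\bT)-D_{i-1}(\bT)\big)=\theta f_i+(b_i-\theta)(h_i+f_i)+O(n^{-1}).
\]
By \eqref{eq:start},
\begin{equation}\label{eq:omega}
\omega_i:=\frac1\theta-\frac1{b_i}=\br_i^\T\bF_i\br_i-g(\bP_0)
=e_i+D_{i-1}(\bV)+O(n^{-1}).
\end{equation}
Now $b_i-\theta=\theta b_i\omega_i=\theta^2\omega_i+\theta^2b_i\omega_i^2$, and
$D_{i-1}(\bV)$ is bounded. Therefore
\[
n\big(D_i(\bT)-D_{i-1}(\bT)\big)=\theta f_i+\theta^2h_ie_i
+O\big(e_i^2+f_i^2+n^{-1}+|D_{i-1}(\bV)|\big).
\]
Sum over $i$. The terms $\theta f_i+\theta^2h_ie_i$ add up to a martingale of
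bounded variance, whose maximal modulus is $O_\PP(1)$ by Doob's inequality. The sum
of $e_i^2+f_i^2+n^{-1}$ has bounded mean. So there is a variable $\Xi_n=O_\PP(1)$
such that, on $\Omega_n$, for all $i$ and both choices of $\bT$,
\[
|D_i(\bT)|\le\frac{\Xi_n}n+\frac Cn\sum_{j<i}|D_j(\bV)|.
\]
For $\bT=\bV$, the discrete Gronwall inequality gives $|D_i(\bV)|\le e^C\Xi_n/n$.
Inserting this on the right-hand side, we obtain
\begin{equation}\label{eq:D}
\max_{i\le n}|D_i(\bT)|=O_\PP(1/n),\qquad\bT\in\{\bV,\bI\}.
\end{equation}

\medskip\noindent\textsc{Step 3: The end of the path.}
On $\Omega_n$, the Woodbury identity gives
$x_n[\bQ]_{jj}=1+\br_j^\T\bP_n^{-1}\br_j$. Sum over $j$, and use
$\sum_j\br_j\br_j^\T=x_n\bI-\bP_n$ and \eqref{eq:D}:
\begin{align*}
x_n\tr(\bQ)&=n-p'+x_n\tr(\bP_n^{-1})\\
&=n-p'+a_n\tr\big((a_n\bI-\bV)^{-1}\big)+O_\PP(1)=n\theta+O_\PP(1).
\end{align*}
Since $x_n=a_n\theta$, this is \eqref{eq:trQ}.

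For $j=n$ the same identity reads $x_n[\bQ]_{nn}=b_n$, and
$b_n-\theta\xrightarrow{\PP}0$ by \eqref{eq:omega} and \eqref{eq:D}. Thus
$[\bQ]_{nn}\xrightarrow{\PP}1/\alpha$. The diagonal entries of $\bQ$ are bounded by
$1/c$, and they have a common law because the observations are exchangeable. So the
first expression in \eqref{eq:Q2} has mean $\E([\bQ]_{nn}-1/\alpha)^2\to0$.

Finally, let $\tilde x_n$ and $\tilde\bQ$ correspond to
$\tilde a_n=a_n+n^{-1/2}$. Then $\sqrt n(\tilde x_n-x_n)\to\psi'(\alpha)$, and
w.h.p.\ $\bQ-\tilde\bQ=(\tilde x_n-x_n)\bQ\tilde\bQ$. In particular
$\|\bQ-\tilde\bQ\|\xrightarrow{\PP}0$. Applying \eqref{eq:trQ} to both sequences,
\[
\frac1n\tr(\bQ^2)=\frac1n\tr(\bQ\tilde\bQ)+o_\PP(1)
=\frac{a_n^{-1}-\tilde a_n^{-1}+O_\PP(n^{-1})}{\tilde x_n-x_n}+o_\PP(1)
\xrightarrow{\PP}\frac1{\alpha^2\psi'(\alpha)}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:quad}}\label{sec:quad}

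Write $A_{jl}=[\bA]_{jl}$. For martingale differences $\chi_j$, Burkholder's
inequality $\E(\sum_j\chi_j)^4\le C\,\E(\sum_j\chi_j^2)^2$ and Minkowski's
inequality give
\begin{equation}\label{eq:burk}
\Big\|\sum_j\chi_j\Big\|_{L^4}^2\le C\sum_j\|\chi_j\|_{L^4}^2.
\end{equation}

\noindent\textsc{Part} (a).
Given $\veps>0$, truncate to write $\xi_j^2-1=\zeta_j+\zeta_j'$, where both terms
are centered functions of $\xi_j$, $|\zeta_j|\le C_\veps$ and
$\E(\zeta_j')^2\le\veps$. Then
\[
q(\bA)=\sum_jA_{jj}\zeta_j'
+\sum_j\Big(A_{jj}\zeta_j+2\xi_j\sum_{l<j}A_{jl}\xi_l\Big).
\]
The first sum has variance at most $\veps$. Applying \eqref{eq:burk} to the sum
over $l$ and then to the sum over $j$ bounds the fourth moment of the second by a
constant $C_\veps'$. Hence
$s^2\,\PP(|q(\bA)|>s)\le4\veps+16C_\veps's^{-2}$. Let $s\to\infty$ and then
$\veps\to0$.

\medskip\noindent\textsc{Part} (b).
Following the method of Stein and \citet{T80}, we derive a differential equation
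for $\phi(t)=\E e^{\ii tq}$, where $q=q(\bA)$. All estimates are uniform in $\bA$,
$j$ and $0\le t\le1$. Put
\[
\rho_j=\sum_{l\ne j}A_{jl}\xi_l,\qquad
\Gamma_j=A_{jj}(\xi_j^2-1)+\xi_j\rho_j,\qquad
\Delta_j=\Gamma_j+\xi_j\rho_j.
\]
Then $q=\sum_j\Gamma_j$, and $q-\Delta_j$ does not involve $\xi_j$. If $\E_j$
denotes integration over $\xi_j$ alone, then $\E_j\Gamma_j=0$ and
\[
w_j:=\E_j(\Gamma_j\Delta_j)=(\nu_4-1)A_{jj}^2+3\E(Y^3)A_{jj}\rho_j+2\rho_j^2.
\]

Since $\sum_lA_{jl}^2\le K^2/N$, \eqref{eq:burk} gives
$\|\rho_j\|_{L^4}=O(N^{-1/2})$. Both $|\Gamma_j|$ and $|\Delta_j|$ are at most
$U_j/\sqrt N$, where $U_j=K|\xi_j^2-1|+2\sqrt N|\xi_j\rho_j|$. The first term of
$U_j$ has a fixed law with finite variance, and the second is bounded in $L^4$. So
the $U_j^2$ are uniformly integrable, and
\[
\E\big|\Gamma_j(e^{\ii t\Delta_j}-1-\ii t\Delta_j)\big|
\le\frac2N\,\E\big(U_j^2\min(1,U_j/\sqrt N)\big)=o(1/N).
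\]
Also $\E|w_j\Delta_j|\le\|w_j\|_{L^2}\|\Delta_j\|_{L^2}=O(N^{-3/2})$. These two
bounds give, in turn,
\begin{equation}\label{eq:stein}
\E(\Gamma_je^{\ii tq})=\ii t\,\E\big(w_je^{\ii t(q-\Delta_j)}\big)+o(1/N)
=\ii t\,\E(w_je^{\ii tq})+o(1/N).
\end{equation}

The sum $\sum_jw_j$ has mean $\sigma^2(\bA)$ and variance $O(1/N)$. Indeed, let
$\bm a=(A_{jj})_j$, and let $\bA_0$ be $\bA$ with its diagonal set to zero, so that
$\|\bm a\|\le K$ and $\|\bA_0\|\le2K/\sqrt N$. Then
$\sum_jA_{jj}\rho_j=\bm a^\T\bA_0\bm\xi$ has variance $\|\bA_0\bm a\|^2=O(1/N)$, and
$\sum_j\rho_j^2=\bm\xi^\T\bA_0^2\bm\xi$ has variance at most
$CN\|\bA_0\|^4=O(1/N)$ by \eqref{eq:var}.

Summing \eqref{eq:stein} over $j$ therefore yields
$\phi'(t)=-t\sigma^2(\bA)\phi(t)+o(1)$. As $\sigma^2(\bA)$ is bounded, the function
$e^{t^2\sigma^2(\bA)/2}\phi(t)$ has derivative $o(1)$ on $[0,1]$. It equals $1$ at
$t=0$, and its value at $t=1$ gives the claim. \qed

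\end{document}
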